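# A short proof of the bias and variance formulas for the smoothed bootstrap under higher order kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi and Nishiyama derived the bias and variance of a smoothed bootstrap estimator of the bias of a kernel density estimator. We give a short proof under their assumptions: even, compactly supported kernels of orders $L$ and $L'$, a pilot kernel with $L$ continuous derivatives, and a density with $L+L'$ continuous derivatives near the point of interest. The bias and the variance constant are double differences of the same form, so one Taylor lemma serves for both. All four leading terms agree with the original theorem. The four remainders printed there are false in this generality. We give counterexamples and prove valid replacements.

**Keywords:** kernel density estimation, smoothed bootstrap, bias estimation, higher order kernel.

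## 1 Introduction

The bias of a kernel density estimator (KDE) depends on the unknown density, and the ordinary bootstrap does not reproduce it. One remedy is to estimate the derivative that appears in the leading bias term [2]. Another is the smoothed bootstrap, which inserts a pilot density estimate into the exact bias formula. The second idea underlies smoothed cross-validation [6], and it has recently been used for inference in nonparametric regression [3].

Yi and Nishiyama [8] use signed weights to carry out the smoothed bootstrap with higher order kernels. Their main theorem [8, Theorem 2] gives the bias of the resulting bias estimator, and its variance in three regimes for the ratio of the two bandwidths. Their proof, the only earlier one known to us, expands a double Taylor sum for the bias and makes a separate calculation for each variance regime.

This note makes two contributions.

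- Under the assumptions of [8], we prove the theorem, with corrected remainders, from one elementary lemma. The bias is a double difference of the density. The variance constant is a double difference of the autocorrelation of the pilot kernel, and all three regimes can be read from that one formula.
- We show that the corrections are necessary, since each of the four printed remainders fails in some case allowed by [8]. We also give conditions under which the printed rates are recovered.

The ingredients have a history. The integral form of the smoothing error is the associated kernel representation of Bretagnolle and Huber [1]; see also [5]. Products of smoothing errors are familiar from twicing [7] and iterated bias correction [4]. The convolution algebra in our variance identity is the one used for the integrated squared bias in [6]. Writing an estimator as a KDE whose kernel depends on the bandwidth ratio follows [2]. What we add is their combination, which makes the bias and variance calculations two instances of one calculation.

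Section 2 fixes the setting. Section 3 states the results and compares them with [8], and Section 4 concludes. Appendix A contains the complete proof, which uses no result from the cited papers. Appendix B contains the counterexamples and is not needed for the proof.

## 2 Kernel density estimation and the smoothed bootstrap

### 2.1 The estimator and its bias

Write $\mu_l(J)=\int u^lJ(u)\,du$ and $R(J)=\int J(u)^2du$. A kernel $J$ has order $p$ if $\mu_0(J)=1$, $\mu_1(J)=\dots=\mu_{p-1}(J)=0$ and $\mu_p(J)\ne0$. We then put $c_J=\mu_p(J)/p!$.

**Assumption 1.** *The observations $X_1,\dots,X_n$ are i.i.d. with a density $f$ that has $L+L'$ continuous derivatives near the fixed point $x$.*

**Assumption 2.** *$K$ is bounded, even, compactly supported and of even order $L\ge2$. Its bandwidth satisfies $h\to0$.*

**Assumption 3.** *$H$ is even, compactly supported and of even order $L'\ge2$, and has $L$ continuous derivatives on $\mathbb R$. Its bandwidth satisfies $b\to0$.*

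These are Assumptions 1–4 of [8], without the conditions $nh\to\infty$ and $nb\to\infty$, which we do not need. Fix $a$ such that both kernels vanish outside $[-a,a]$.

The KDE with kernel $J$ and bandwidth $r$ is $\hat f_{J,r}(y)=(nr)^{-1}\sum_iJ((X_i-y)/r)$. Define the difference operator
$$\Delta_{J,r}\varphi(y)=\int J(u)\{\varphi(y+ru)-\varphi(y)\}\,du. \tag{1}$$
A change of variables gives
$$E\hat f_{J,r}=f+\Delta_{J,r}f. \tag{2}$$
Thus the quantity to be estimated, the bias of $\hat f_{K,h}(x)$, is $B=\Delta_{K,h}f(x)$.

### 2.2 The generalized smoothed bootstrap

Draw $X_1^*,\dots,X_n^*$ from the empirical distribution. Independently, draw $\varepsilon_1,\dots,\varepsilon_n$ from a density $g$ that is positive wherever $H\neq0$. With $E^*$ denoting expectation given the data, the estimator of [8] is
$$\hat B^+=E^*\Big\{\frac1{nh}\sum_{i=1}^n\frac{H(\varepsilon_i)}{g(\varepsilon_i)}K\Big(\frac{X_i^*+b\varepsilon_i-x}{h}\Big)\Big\}-\hat f_{H,b}(x).$$
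The expectation equals $(nh)^{-1}\sum_i\int H(z)K((X_i+bz-x)/h)\,dz$. Substituting $u=(X_i+bz-x)/h$ turns it into $\int K(u)\hat f_{H,b}(x+hu)\,du$. Hence
$$\hat B^+=\Delta_{K,h}\hat f_{H,b}(x). \tag{3}$$

## 3 Main result

### 3.1 Bias and variance of $\hat B^+$

Put $\rho=h/b$ and
$$V(\rho)=\int\Big[\int K(u)H(v+\rho u)\,du-H(v)\Big]^2dv.$$
The remainders are expressed through the moduli
$$\omega_f(r)=\sup_{|z|\le ar}\big|f^{(L+L')}(x+z)+f^{(L+L')}(x-z)-2f^{(L+L')}(x)\big|,$$
$$\omega_H(r)=\sup_{|z|\le ar}\int\{H^{(L)}(v+z)-H^{(L)}(v)\}^2dv.$$

**Theorem 1.** *Under Assumptions 1–3, with no restriction on $\rho$,*
$$E\hat B^+-B=h^Lb^{L'}\big\{c_Kc_Hf^{(L+L')}(x)+O(\omega_f(h+b))\big\}, \tag{4}$$
$$\operatorname{Var}\hat B^+=\frac{V(\rho)f(x)}{nb}+O\Big(\frac bn\min\{\rho,\rho^{2L}\}\Big). \tag{5}$$
*Moreover,*
$$\operatorname{Var}\hat B^+=
\begin{cases}
\dfrac{R(H)f(x)}{nb}+O\Big(\dfrac1{nh}\Big) & (\rho\to\infty),\\[3mm]
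\dfrac{V(M)f(x)}{nb}+O\Big(\dfrac{|\rho-M|+b^2}{nb}\Big) & (\rho\to M<\infty),\\[3mm]
\dfrac{h^{2L}}{nb^{2L+1}}\big\{c_K^2R(H^{(L)})f(x)+O(\omega_H(2\rho)+b^2)\big\} & (\rho\to0).
\end{cases} \tag{6}$$

**Remark 1.** By Assumptions 1 and 3, $\omega_f(r)$ and $\omega_H(r)$ tend to zero with $r$. Every remainder in (4) and (6) is therefore negligible on the scale of its leading term, with no further hypothesis.

### 3.2 Comparison with the theorem of Yi and Nishiyama

The four leading terms in (4) and (6) are exactly those of [8, Theorem 2]. The remainders printed there are, in the same order,
$$O(h^Lb^{L'+1}),\qquad O(1/n),\qquad O(1/n),\qquad O\Big(\frac{h^{2L+1}}{nb^{2L+2}}\Big). \tag{7}$$
We do not prove (7) under the original assumptions, because it is false there.

**Proposition 1.** *Each of the four bounds in (7) fails for some $f,K,H,h,b$ satisfying Assumptions 1–3 and $nh,nb\to\infty$. This happens both for $L=2$ and for $L=4$.*

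The printed rates are recovered as follows.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) The bias remainder is $O(h^Lb^{L'+1})$ if $\omega_f(h+b)=O(b)$. It suffices that $f^{(L+L')}$ is Lipschitz near $x$ and $h=O(b)$. It also suffices that $f$ has $L+L'+2$ continuous derivatives near $x$ and $h^2=O(b)$.*

*(b) The variance remainder is $O(1/n)$ in every regime if the constant $V(\rho)$ is kept in place of its limit. It is $O(1/n)$ with the constant $V(M)$ if $\rho=M+O(b)$, in particular if $h=Mb$.*

*(c) When $\rho\to0$, the variance remainder is $O(h^{2L+1}/(nb^{2L+2}))$ if $b^3=O(h)$ and $\omega_H(r)=O(r)$ as $r\to0$. The last condition holds if $H^{(L)}$ is Lipschitz.*

The proof of Theorem 1 rests on the two identities
$$E\hat B^+-B=\Delta_{K,h}\Delta_{H,b}f(x),\qquad V(\rho)=\Delta_{K,\rho}\Delta_{K,\rho}(H*H)(0).$$
In [8], $E\hat B^+$ and $B$ are expanded separately and then cancelled term by term. The double sum used there contains derivatives of $f$ up to order $L+2L'$, which is more than is assumed. The first identity makes the cancellation before anything is expanded, so no sums appear and $L+L'$ derivatives suffice.

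The second identity removes the need to take limits inside a squared integral. It makes the regime $\rho\to0$ an instance of the bias calculation, and the other two regimes take one line each.

## 4 Conclusions

Under Assumptions 1–3, the bias of $\hat B^+$ and its variance constant are both double differences. Taylor's formula and an elementary integral bound then give all the leading terms found in [8]. They also give valid remainders and a variance formula, (5), that holds for every bandwidth ratio.

## A Proof of results

### A.1 A lemma on double differences

**Lemma 1.** *Let $J_1,J_2\in\{K,H\}$ have orders $p,q$, and let $r,s>0$. Suppose that $\varphi$ has $m=p+q$ continuous derivatives on a neighborhood of $[y-a(r+s),\,y+a(r+s)]$. Then*
$$\Delta_{J_1,r}\Delta_{J_2,s}\varphi(y)=r^ps^q\big\{c_{J_1}c_{J_2}\varphi^{(m)}(y)+O(\omega)\big\},$$
*where $\omega=\sup_{|z|\le a(r+s)}|\varphi^{(m)}(y+z)+\varphi^{(m)}(y-z)-2\varphi^{(m)}(y)|$. The implied constant depends only on the kernels.*

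*Proof.* Insert Taylor's formula with integral remainder into (1). If $J$ has order $p$, the polynomial part integrates to zero. So for any $\varphi$ with $p$ continuous derivatives on $[y-ar,y+ar]$,
$$\Delta_{J,r}\varphi(y)=r^p\int\!\!\int_0^1\varphi^{(p)}(y+r\theta u)\frac{(1-\theta)^{p-1}}{(p-1)!}u^pJ(u)\,d\theta\,du
=r^p\int\varphi^{(p)}(y+rt)\,\nu_J(dt). \tag{8}$$
Here $\nu_J$ is the image of the displayed weight under $t=\theta u$. It is a finite, symmetric signed measure on $[-a,a]$ with total mass $c_J$.

Since $\Delta_{J_2,s}$ commutes with differentiation, two applications of (8) give
$$\Delta_{J_1,r}\Delta_{J_2,s}\varphi(y)=r^ps^q\iint\varphi^{(m)}(y+rt+st')\,\nu_{J_1}(dt)\,\nu_{J_2}(dt'). \tag{9}$$
By symmetry, we may replace the integrand by the average of the two values $\varphi^{(m)}(y\pm(rt+st'))$. This average is within $\omega/2$ of $\varphi^{(m)}(y)$. ∎

### A.2 Proof of Theorem 1

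Only values of $f$ within $a(h+b)$ of $x$ occur below, so Assumption 1 applies for large $n$. We also use the bound
$$\Big|\int K(u)\varphi(z+\rho u)\,du\Big|\le\frac{\|K\|_\infty\|\varphi\|_1}{\rho}, \tag{10}$$
valid for every $z$ and every integrable $\varphi$.

**Bias.** By (3), Fubini's theorem and (2),
$$E\hat B^+=\Delta_{K,h}(f+\Delta_{H,b}f)(x)=B+\Delta_{K,h}\Delta_{H,b}f(x).$$
Lemma 1 now gives (4). Since $B=O(h^L)$ by (8), we also have $E\hat B^+=O(h^L)$.

**Variance.** Let $G=\Delta_{K,\rho}H$. This function is even, vanishes for $|v|>a(1+\rho)$, and satisfies $\int G^2=V(\rho)$. By (3), $\hat B^+=(nb)^{-1}\sum_iG((X_i-x)/b)$. Therefore
$$
\begin{aligned}
n\operatorname{Var}\hat B^+&=\frac1b\int G(v)^2f(x+bv)\,dv-(E\hat B^+)^2\\
&=\frac{V(\rho)f(x)}b+O\Big(b\int v^2G(v)^2dv+h^{2L}\Big),
\end{aligned} \tag{11}
$$
because the linear term in $f(x+bv)=f(x)+bvf'(x)+O(b^2v^2)$ integrates to zero.

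If $\rho\le1$, then $G=O(\rho^L)$ by (8), so $\int v^2G^2=O(\rho^{2L})$. If $\rho>1$, then $|G|\le|H|+O(1/\rho)$ by (10), so $\int v^2G^2=O(\rho)$. Also $h^{2L}\le b\min\{\rho,\rho^{2L}\}$ once $h,b\le1$. This proves (5).

**The three regimes.** Let $A=H*H$. Then $A$ has $2L$ continuous derivatives, and $A^{(2L)}=H^{(L)}*H^{(L)}$. As $H$ and $H^{(L)}$ are even,
$$A(z)=\int H(v)H(v+z)\,dv,\qquad A^{(2L)}(z)=\int H^{(L)}(v)H^{(L)}(v+z)\,dv.$$
Multiplying out the square in $V$, and using that $K$ is even, we get
$$V(\rho)=\iint K(u)K(w)\{A(\rho u+\rho w)-A(\rho u)-A(\rho w)+A(0)\}\,du\,dw=\Delta_{K,\rho}\Delta_{K,\rho}A(0). \tag{12}$$
This has three consequences.

- By (10), the first three terms each contribute $O(1/\rho)$. Hence $V(\rho)=R(H)+O(1/\rho)$.
- Since $A$ is Lipschitz, $V(\rho)=V(M)+O(|\rho-M|)$.
- Lemma 1 with $J_1=J_2=K$ and $\varphi=A$ gives $V(\rho)=\rho^{2L}\{c_K^2R(H^{(L)})+O(\omega_H(2\rho))\}$. Here we used $2A^{(2L)}(0)-A^{(2L)}(z)-A^{(2L)}(-z)=\int\{H^{(L)}(v+z)-H^{(L)}(v)\}^2dv$.

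Substituting these into (5) gives the three lines of (6). ∎

### A.3 Proof of Corollary 1

Part (a) follows from (4), since the two smoothness conditions give $\omega_f(r)=O(r)$ and $\omega_f(r)=O(r^2)$ respectively. In (b), the remainder of (5) is $O(h/n)$, and the second claim follows from the middle line of (6). In (c), the hypotheses give $\omega_H(2\rho)+b^2=O(\rho)$, and a Lipschitz $H^{(L)}$ has $\omega_H(r)=O(r^2)$. ∎

## B Counterexamples to the printed remainders

Examples 1–5 prove Proposition 1. In them, $K$ is either of the following kernels on $[-1,1]$, extended by zero.

| $K(u)$ | $L$ | $\mu_{L+2}(K)$ | $R(K)-2K(0)$ |
|---|---|---|---|
| $1/2$ | $2$ | $1/5$ | $-1/2$ |
| $\frac38(3-5u^2)$ | $4$ | $-2/21$ | $-9/8$ |

Unless specified, $H$ is any kernel satisfying Assumption 3. We take $f(x)=1$, prescribe $f$ only near $x$, and extend it to a density. The bandwidths tend to zero slowly enough that $nh,nb\to\infty$.

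**Example 1 (bias, equal bandwidths).** Let $h=b$ and $f(x+z)=1+|z|^{L+L'+\alpha}$ with $0<\alpha<1$. The leading term in (4) vanishes. By (9), the bias is a positive constant times
$$h^Lb^{L'+\alpha}\iint|t+t'|^\alpha\,\nu_K(dt)\,\nu_H(dt').$$
The measures have no atoms, so the integral tends to $c_Kc_H\ne0$ as $\alpha\downarrow0$. For a small fixed $\alpha$, the bias is therefore not $O(h^Lb^{L'+1})$.

**Example 2 (bias, smooth density).** Let $b=h^3$ and $f(x+z)=1+z^{L+L'+2}$. The leading term again vanishes. By (9), the bias is a positive constant times
$$h^Lb^{L'}\Big\{h^2c_H\int t^2\nu_K(dt)+b^2c_K\int t^2\nu_H(dt)\Big\}.$$
Since $\int t^2\nu_K(dt)=2\mu_{L+2}(K)/(L+2)!\ne0$, this has exact order $h^{L+2}b^{L'}$. The bound in (7) would require $O(h^{L+3}b^{L'})$.

**Example 3 (variance, $\rho\to\infty$).** Both $K$ and $K*K$ are bounded and continuous at zero, and $\int A=1$. By (12) and dominated convergence,
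$$\rho\{V(\rho)-R(H)\}=\int(K*K-2K)(z/\rho)A(z)\,dz\to R(K)-2K(0)\ne0.$$
By (5), the remainder in the first line of (6) has exact order $1/(nh)$. It is not $O(1/n)$, however smooth $f$ and $H$ are.

**Example 4 (variance, $\rho\to M$).** By (12), $V$ is continuously differentiable. Its limits at $0$ and $\infty$ are $0$ and $R(H)>0$, so $V'(M)\ne0$ for some $M>0$. Take $\rho=M+\sqrt b$. By (5), the remainder in the second line of (6) is asymptotic to $V'(M)/(n\sqrt b)$, which is not $O(1/n)$.

For $\rho\to0$, the last bound in (7) asserts that
$$D:=nb\rho^{-2L}\operatorname{Var}\hat B^+-c_K^2R(H^{(L)})$$
is $O(\rho)$. The next two examples show that neither condition in Corollary 1(c) can be dropped.

**Example 5 (variance, $\rho\to0$, small $h$).** Let $H^{(L)}$ be Lipschitz, $f(x+z)=1+z^2$ and $h=b^4$, so that $\rho=b^3$. By (8), $\rho^{-L}G\to c_KH^{(L)}$ uniformly, with supports in a fixed interval. The first line of (11) and the expansion of $V$ at zero give
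$$D=O(\rho^2)+b^2\Big\{c_K^2\int v^2H^{(L)}(v)^2dv+o(1)\Big\}+O(b^{2L+1}).$$
Thus $D$ has exact order $b^2$, and is not $O(\rho)$.

**Example 6 (variance, $\rho\to0$, rough pilot kernel).** Let $K$ be the uniform kernel, so $L=2$ and $c_K=1/6$, and let $f=1$ near $x$. Then $n\operatorname{Var}\hat B^+=V(\rho)/b$ for large $n$.

Let $\psi$ be the convolution square of a smooth, even, compactly supported density. Both $\psi$ and its Fourier transform $\mathcal F\psi$ are nonnegative. With a normalizing constant $C>0$, put
$$H(v)=C\psi(v)\Big\{1+\sum_{k\ge1}2^{-9k/4}\cos(2^kv)\Big\}.$$
This is a density with two continuous derivatives, so Assumption 3 holds with $L'=2$. By Plancherel's theorem,
$$-D=\frac1{2\pi}\int\Big\{\frac{\xi^4}{36}-\rho^{-4}\Big(1-\frac{\sin\rho\xi}{\rho\xi}\Big)^2\Big\}\mathcal FH(\xi)^2\,d\xi.$$
Since $0\le1-(\sin\tau)/\tau\le\min\{\tau^2/6,2\}$, the expression in braces is nonnegative, and it is at least $\xi^4/40$ when $\rho\xi\ge10$. Also $\mathcal FH(\xi)\ge\frac C2\,2^{-9k/4}\mathcal F\psi(\xi-2^k)$ for every $k$.

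Take $\rho=10\cdot2^{-k}$, with $k=k_n\to\infty$ slowly. Integrating over $[2^k,2^k+1]$ alone shows that $-D$ is at least a positive constant times $2^{-k/2}$, which has order $\sqrt\rho$. Hence $D$ is not $O(\rho)$. ∎
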